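\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\Lipusc}{Lipusc}
\DeclareMathOperator{\extr}{extr}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{exa}{Example}
\newenvironment{dem}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Lipschitz upper semicontinuity of fully perturbed linear programs:
extreme points and Euclidean norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a linear inequality system with a bounded solution set, the Lipschitz upper
semicontinuity modulus under perturbations of all coefficients is known to be the
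largest calmness modulus at an extreme point, whatever the norm. We determine how
far this formula extends to the optimal set of a fully perturbed linear program,
when the objective and the rows are measured in the dual norm and all data errors
are combined by a maximum. The formula holds for every program in $\R^n$ with a
nonempty bounded optimal set if and only if $n\le 2$ or the norm comes from an inner
product. In all other cases, no finite set of test points depending only on the
optimal set can replace the extreme points, even under the Slater condition.
Nevertheless, for bounded optimal sets the modulus never exceeds $3/2$ times the
extreme point value, in any dimension and any norm. For the maximum norm and
$n\ge4$, this factor cannot be lowered below $4/3$.
\end{abstract}

\section{Introduction}

We consider linear programs
\begin{equation}
\text{minimize } c'x\quad\text{subject to}\quad a_t'x\le b_t,\quad
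t\in T:=\{1,\dots,m\}, \label{eq_LP}
\end{equation}
in the variable $x\in\R^n$, all of whose data $\pi=(c,A,b)$ may be perturbed. Here
$A$ is the matrix with rows $a_t'$. We write $\cF(A,b)$ for the feasible set and
$\cS(\pi)$ for the optimal set. Given a norm $\|\cdot\|$ on $\R^n$, with dual norm
$\|\cdot\|_*$, the data are measured by
\begin{equation}
\|\pi\|:=\max\Big\{\|c\|_*,\ \max_{t\in T}\|a_t\|_*,\ \max_{t\in T}|b_t|\Big\}.
\label{eq_norm}
\end{equation}

The \emph{Lipschitz upper semicontinuity modulus}, $\Lipusc$, is the rate at which a
whole solution set can expand under small perturbations. The \emph{calmness modulus},
$\clm$, is the same rate observed near one solution (see Section 2). Our starting
point is the theorem of Camacho, C\'anovas, Gfrerer and Parra \cite[Theorem 5]{CCGP}:
for every norm, if $\cF(\bar A,\bar b)$ is nonempty and bounded, then
\begin{equation}
\Lipusc\cF(\bar A,\bar b)=\max_{x\in\extr\cF(\bar A,\bar b)}
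\clm\cF\big((\bar A,\bar b),x\big). \label{eq_F}
\end{equation}
The same reduction to extreme points had been obtained, also for every norm, in two
settings where $A$ stays fixed: for the feasible set in \cite{CCP22} and for the
optimal set in \cite{CCP23}. These three results suggest a fourth, namely
\begin{equation}
\Lipusc\cS(\bar\pi)=\max_{x\in\extr\cS(\bar\pi)}\clm\cS(\bar\pi,x)
\label{eq_S}
\end{equation}
whenever $\cS(\bar\pi)$ is nonempty and bounded. Our goal is to find out when
\eqref{eq_S} is true and by how much it can fail.

Two earlier works on $\cS$ under full perturbations are close to this question.
C\'anovas, Hantoute, Parra and Toledo \cite{CHPT16} characterize calmness and bound
its modulus when the nominal solution is unique. Camacho \cite[Theorem 1]{Cam26}
proves that $\Lipusc$ is the supremum of the calmness moduli over \emph{all} nominal
solutions for outer semicontinuous, locally compact mappings, and applies this to
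optimal sets. Neither result says where in the optimal set the supremum is reached.

The answer turns out to depend on the geometry of the norm. Theorem \ref{th_main}
shows that \eqref{eq_S} holds for all programs with a nonempty bounded optimal set
\emph{if and only if $n\le2$ or the norm is Euclidean}. For any other norm there is a
polygon $P$ such that no finite subset of $P$ gives the modulus of all programs with
optimal set $P$. On the other hand, Theorem \ref{th_32} shows that, for bounded
optimal sets, the left-hand side of \eqref{eq_S} is at most $3/2$ times the
right-hand side in every norm. By Theorem \ref{th_43}, no factor smaller than $4/3$
is valid for the maximum norm when $n\ge4$.

Let us indicate why $\cF$ and $\cS$ behave differently. To make a point feasible, one
may perturb each row independently of the others. Perturbing $A$ then just multiplies
the calmness modulus at $x$ by $\|x\|+1$ (see \cite{CLPT14}), and the convexity of
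this factor is used in the proof of \eqref{eq_F}. To make a point optimal, the
perturbations must also preserve the Karush--Kuhn--Tucker (KKT) equation, which
couples them. In a Euclidean space, a linear contraction carries such a coupled
perturbation from any optimal point to an extreme one. By the Blaschke--Kakutani
theorem, every other norm in dimension at least three lacks certain contractions, and
we turn this defect into a linear program.

Section 2 collects the definitions and the classical results that we need. Section 3
contains the main results, first the upper estimates and then the counterexamples.
Section 4 gives a numerical illustration and states what remains open.

\section{Preliminaries}

We write $\conv$, $\spann$ and $\extr$ for the convex hull, the linear hull and the
set of extreme points, $[y,z]$ and $]y,z[$ for closed and open segments, and
$\alpha_+:=\max\{\alpha,0\}$. The closed unit ball of $\|\cdot\|_*$ is $B_*$, and
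$\dist(x,\Omega)$ is the distance from $x$ to $\Omega$ in the norm $\|\cdot\|$. A norm
is \emph{Euclidean} if it is induced by some inner product. Statements about all
programs in $\R^n$ allow any number $m$ of constraints.

For $\bar x\in\cS(\bar\pi)$, and with the convention $0/0:=0$, the two moduli are
\begin{align*}
\Lipusc\cS(\bar\pi)&=\limsup_{\pi\to\bar\pi}\ \sup_{x\in\cS(\pi)}
\frac{\dist(x,\cS(\bar\pi))}{\|\pi-\bar\pi\|},\\
\clm\cS(\bar\pi,\bar x)&=\limsup_{(\pi,x)\to(\bar\pi,\bar x),\ x\in\cS(\pi)}
\frac{\dist(x,\cS(\bar\pi))}{\|\pi-\bar\pi\|}.
\end{align*}
Those of $\cF$ are defined in the same way. Clearly
$\clm\cS(\bar\pi,\bar x)\le\Lipusc\cS(\bar\pi)$.

A program satisfies the \emph{Slater condition} if some point satisfies all its
constraints strictly. A feasible point $x$ of \eqref{eq_LP} is optimal if and only if
there are KKT multipliers $\lambda_t\ge0$, vanishing on the constraints inactive at
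$x$, with $c+\sum_t\lambda_ta_t=0$. If $x$ is feasible for $\pi$, then
\begin{equation}
\bar a_t'x-\bar b_t\le\|\pi-\bar\pi\|\,(\|x\|+1),\qquad t\in T, \label{eq_res}
\end{equation}
and the same bound holds for $|\bar a_t'x-\bar b_t|$ when $a_t'x=b_t$.

We use two facts from convex geometry. The first is the Blaschke--Kakutani theorem.
It is usually stated for projections onto planes, and the form below follows by
applying that statement to the dual space.

\begin{theo}\label{th_geo}
Let $W$ be a real normed space of dimension three.

\emph{(i) \cite{Kak39}} If every one-dimensional subspace of $W$ is the kernel of a
linear projection of norm one, then $W$ is Euclidean.

\emph{(ii) \cite{ELR70}} The directions of the nondegenerate segments contained in the
unit sphere of $W$ form a set of measure zero in the sphere of all directions.
\end{theo}

We also need the martingale description of the convex order; see \cite{Str65} and
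\cite[Section 3.A]{SS07}.

\begin{theo}\label{th_cx}
Let $X$ and $V$ be real random variables taking finitely many values, with
$\E X=\E V$ and $\E|X-u|\le\E|V-u|$ for all $u\in\R$. Then $X$ and $V$ can be realized
on a common probability space so that $\E(V\mid X)=X$.
\end{theo}

\section{The extreme point formula for the optimal set under full perturbations}

We first reduce the problem to a comparison of calmness moduli. The compactness
argument below is that of \cite[Theorem 1]{Cam26}, and the distinction of cases
appears in \cite{CHPT16} for unique solutions.

\begin{prop}\label{pr_sup}
If $\cS(\bar\pi)$ is nonempty and bounded, then
\[
\Lipusc\cS(\bar\pi)=\sup_{x\in\cS(\bar\pi)}\clm\cS(\bar\pi,x).
\]
\end{prop}

\begin{dem}
Put $F:=\cF(\bar A,\bar b)$ and $S:=\cS(\bar\pi)$. Suppose first that $S=F$ or that the
Slater condition holds. It suffices to show that, if $\pi_k\to\bar\pi$ and
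$x_k\in\cS(\pi_k)$, then $\{x_k\}$ is bounded and its cluster points lie in $S$. Every
Slater point $\hat x$ satisfies $c_k'x_k\le c_k'\hat x$ for large $k$. Hence, in both
cases, if $\|x_k\|\to\infty$ along a subsequence, a cluster point of $x_k/\|x_k\|$ is a
nonzero recession direction of $S$, which is impossible. The cluster points of
$\{x_k\}$ lie in $F$. They lie in $S$, either because $S=F$ or because Slater points
are dense in $F$.

Suppose now that $S\ne F$ and the Slater condition fails. By the theorem of the
alternative, there are weights $\nu_t\ge0$ with sum one, supported on constraints
active on all of $F$, such that $\sum_t\nu_t\bar a_t=0$. Take $x\in F\setminus S$ and
$\varepsilon>0$, and replace each $(\bar a_t,\bar b_t)$ by
$(\bar a_t-\varepsilon\bar c,\ \bar b_t-\varepsilon\bar c'x)$. Then $x$ becomes
optimal, with multipliers $\nu_t/\varepsilon$. Since $\varepsilon$ is arbitrary and
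$x$ can be taken arbitrarily close to any point of $S$, all the moduli are infinite.
\end{dem}

\subsection{Upper estimates}

This subsection shows how to move a perturbation from an optimal point to an extreme
one. For $C\ge1$, consider the following property of the norm.

\begin{quote}
$(\mathrm T_C)$ Let $x\in\conv\{z_1,\dots,z_l\}$, and let $g=\sum_t\lambda_te_t$ be a
finite convex combination of vectors $e_t\in B_*$, zero weights being allowed, such
that $g'z_1=\dots=g'z_l$. Then there are an index $i$ and vectors
$\tilde e_t\in CB_*$ with
\[
\tilde e_t'z_i=e_t'x\ \text{ for all }t,\qquad \sum_t\lambda_t\tilde e_t=g.
\]
\end{quote}

\begin{lem}\label{le_transfer}
If $(\mathrm T_C)$ holds and $\cS(\bar\pi)$ is nonempty and bounded, then
\[
\Lipusc\cS(\bar\pi)\le C\max_{z\in\extr\cS(\bar\pi)}\clm\cS(\bar\pi,z).
\]
\end{lem}

\begin{dem}
Put $S:=\cS(\bar\pi)$. By Proposition \ref{pr_sup}, it suffices to bound
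$\clm\cS(\bar\pi,\bar x)$ at a point $\bar x\in S$ where it is positive. Take
$\pi_k=(c_k,A_k,b_k)\to\bar\pi$ and $x_k\to\bar x$, with
$x_k\in\cS(\pi_k)\setminus S$, realizing this modulus, and put
$\delta_k:=\|\pi_k-\bar\pi\|$. Let $I$ be the set of nominal constraints active at
$\bar x$, and let $G$ be the face of $S$ on which they are all active.

For large $k$, the KKT multipliers $\lambda_{kt}$ of $x_k$ vanish outside $I$. Set
$\Delta_{kt}:=a_{kt}-\bar a_t$ for $t\in I$, $\Delta_{k0}:=c_k-\bar c$ and
$\lambda_{k0}:=1$. The functional
\[
\sum_{t\in I\cup\{0\}}\lambda_{kt}\Delta_{kt}=-\bar c-\sum_{t\in I}\lambda_{kt}\bar a_t
\]
is constant on $G$. Apply $(\mathrm T_C)$ to $\bar x$, the vertices of $G$, the vectors
$\Delta_{kt}/\delta_k$ and the normalized multipliers. We get
$z\in\extr G\subset\extr S$ and vectors $\tilde\Delta_{kt}$, $t\in I\cup\{0\}$, with
\begin{equation}
\|\tilde\Delta_{kt}\|_*\le C\delta_k,\qquad
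\tilde\Delta_{kt}'z=\Delta_{kt}'\bar x,\qquad
\sum_t\lambda_{kt}\tilde\Delta_{kt}=\sum_t\lambda_{kt}\Delta_{kt}. \label{eq_tr}
\end{equation}
Passing to a subsequence, we may assume that $z$ does not depend on $k$.

Let $\varepsilon_k:=\|x_k-\bar x\|^{1/2}$ and
$\tilde x_k:=x_k+(1-\varepsilon_k)(z-\bar x)$, so that $\tilde x_k\to z$. Define
$\tilde\pi_k$ by keeping the nominal constraints outside $I$ and setting
\[
\tilde c_k:=\bar c+\tilde\Delta_{k0},\qquad
\tilde a_{kt}:=\bar a_t+\tilde\Delta_{kt},\qquad
\tilde b_{kt}:=b_{kt}+\tilde a_{kt}'\tilde x_k-a_{kt}'x_k\quad(t\in I).
\]
For $t\in I$, the slack of $\tilde x_k$ in $\tilde\pi_k$ equals that of $x_k$ in
$\pi_k$. For $t\notin I$ and large $k$,
\[
\bar a_t'\tilde x_k-\bar b_t\le
\varepsilon_k(\bar a_t'\bar x-\bar b_t)+\|\bar a_t\|_*\,\varepsilon_k^2<0 .
\]
By \eqref{eq_tr}, the same multipliers show that $\tilde x_k\in\cS(\tilde\pi_k)$.
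Moreover,
\[
\tilde b_{kt}-b_{kt}=\tilde\Delta_{kt}'(\tilde x_k-z)-\Delta_{kt}'(x_k-\bar x)
=o(\delta_k)\qquad(t\in I),
\]
so $\|\tilde\pi_k-\bar\pi\|\le(C+o(1))\delta_k$.

Finally, the set
$K:=\{x\mid \bar c'x\le\bar c'\bar x,\ \bar a_t'x\le\bar b_t,\ t\in I\}$ contains $S$,
coincides with $S$ near $\bar x$, and is invariant under translations along
$z-\bar x$. Thus, for large $k$,
\[
\dist(\tilde x_k,S)\ge\dist(\tilde x_k,K)=\dist(x_k,K)=\dist(x_k,S).
\]
It follows that $C\clm\cS(\bar\pi,z)\ge\clm\cS(\bar\pi,\bar x)$.
\end{dem}

\begin{prop}\label{pr_T1}
If the norm is Euclidean or $n\le2$, then $(\mathrm T_1)$ holds.
\end{prop}

\begin{dem}
It suffices to find $i$ and a linear map $R$ of norm at most one with $Rz_i=x$ and
$R'g=g$, since then $\tilde e_t:=R'e_t$ works. Let $z$ be one of the $z_i$ of largest
norm. Then $\|z\|\ge\|x\|$, and we may assume $z\ne x$, so that $z\neq0$.

Suppose that the norm comes from an inner product $(\cdot\mid\cdot)$. For $v:=z-x$ we
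have $2(v\mid z)-\|v\|^2=\|z\|^2-\|x\|^2\ge0$. The map
\[
Ru:=u-\frac{(v\mid u)}{(v\mid z)}\,v
\]
fixes the orthogonal complement of $v$ and multiplies $v$ by a number in $[-1,1]$.
Also $Rz=x$, and $R'g=g$ because $g'v=0$.

Now let $n\le2$. If $g=0$, take $R:=xf'$, where $f'z=1$ and $\|f\|_*=1/\|z\|$.
Otherwise, choose a unit vector $p$ with $g'p=\|g\|_*$ and put $Q:=pg'/\|g\|_*$. This
map has norm one, satisfies $Q'g=g$, and sends all the $z_i$ to one point $x_0$. The
points $x_0,z_1,\dots,z_l$ lie in a level set of $g$, which has dimension at most one.
Hence $x=\tau z_i+(1-\tau)x_0$ for some $i$ and $\tau\in[0,1]$, and we take
$R:=\tau\,\mathrm{Id}+(1-\tau)Q$.
\end{dem}

For a general norm we construct the vectors $\tilde e_t$ by averaging. The choice of
the extreme point rests on a scalar inequality.

\begin{lem}\label{le_scalar}
Let $Y_1,\dots,Y_l$ be random variables on a finite probability space, all with the
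same mean. Let $X=\sum_i\theta_iY_i$ be a convex combination with $|X|\le1$. Then, for
all $u_1,\dots,u_l\in[-1,1]$,
\[
\sum_i\theta_i\,\E|X-u_i|\le\sum_i\theta_i\,\E\big|Y_i-\tfrac23u_i\big|+\tfrac12 .
\]
\end{lem}

\begin{dem}
Write $\langle\cdot\rangle$ for the average over $i$ with weights $\theta_i$. Put
$\omega:=\frac23\langle u\rangle$ and $\zeta:=\frac32\E X$. Changing the signs of all
$Y_i$ and $u_i$ if necessary, we may assume $\zeta\le\omega$. Define
\[
\alpha:=\frac{\langle(u-\omega)_+\rangle}{1-\omega},\qquad
\beta:=\frac{\langle(\omega-u)_+\rangle}{1+\omega},\qquad \sigma:=2\alpha+2\beta+1 .
\]
Since $|u_i|\le1$, we have $\alpha+\beta\le1$, so $\beta=\mu(1-\alpha)$ for some
$\mu\in[0,1]$. The identity $\alpha(1-\omega)-\beta(1+\omega)=\omega/2$ gives
$\omega=2(\alpha-\beta)/\sigma$. Hence, for the convex function
$\varphi(\xi):=\langle|\xi-u|\rangle$,
\begin{equation}
\begin{gathered}
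\varphi(\omega)=\alpha(1-\omega)+\beta(1+\omega)=\frac12+\frac{8\alpha\beta-1/2}{\sigma},\\
1-\langle u\rangle=\frac{(1-\alpha)(1+5\mu)}{\sigma}.
\end{gathered}\label{eq_phi}
\end{equation}
From $\varphi(\pm1)=1\mp\langle u\rangle$, the chords of $\varphi$ over $[\omega,1]$
and $[-1,\omega]$ have slopes $1-2\alpha$ and $2\beta-1$. Thus
$\varphi(\xi)\le\varphi(\omega)+\chi(\xi-\omega)$ on $[-1,1]$, where
\[
\chi(\xi):=|\xi|-2\alpha\,\xi_+-2\beta\,(-\xi)_+ .
\]
The function $\chi$ is convex because $\alpha+\beta\le1$, and
$X-\omega=\langle Y-\frac23u\rangle$. Apply Jensen's inequality to $\chi$ and
$\langle\cdot\rangle$, and then to the positive parts and $\E$. This gives
\begin{equation}
\E\varphi(X)\le\varphi(\omega)+\big\langle\E|Y-\tfrac23u|\big\rangle
-\tfrac43(\alpha p+\beta q), \label{eq_Jensen}
\end{equation}
where $p:=\langle(\zeta-u)_+\rangle$ and $q:=\langle(u-\zeta)_+\rangle$.

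As $\zeta\le\omega$ and $u_i\le1$, we have
$(u_i-\zeta)_+/(1-\zeta)\ge(u_i-\omega)_+/(1-\omega)$. Therefore
$q\ge\alpha(1-\zeta)=\alpha(1-\langle u\rangle+q-p)$, and by \eqref{eq_phi},
\[
\alpha p+\beta q\ge\mu\big(\alpha p+(1-\alpha)q\big)\ge\mu\alpha(1-\langle u\rangle)
=\frac{\alpha\beta(1+5\mu)}{\sigma}.
\]
Consequently,
\[
\sigma\Big(\varphi(\omega)-\tfrac43(\alpha p+\beta q)-\tfrac12\Big)
\le\tfrac{20}{3}\,\alpha(1-\alpha)\mu(1-\mu)-\tfrac12\le\tfrac5{12}-\tfrac12<0,
\]
and \eqref{eq_Jensen} yields the result.
\end{dem}

\begin{theo}\label{th_32}
For every $n$, every norm on $\R^n$ and every $\bar\pi$ with $\cS(\bar\pi)$ nonempty
and bounded,
\[
\Lipusc\cS(\bar\pi)\le\frac32\,\max_{x\in\extr\cS(\bar\pi)}\clm\cS(\bar\pi,x).
\]
\end{theo}

\begin{dem}
By Lemma \ref{le_transfer}, it suffices to prove $(\mathrm T_{3/2})$. Write
$x=\sum_i\theta_iz_i$ as a convex combination. If $\sum_i\theta_i\|z_i\|=0$, then $x$
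is one of the $z_i$ and there is nothing to prove. Otherwise, scale all the points so
that this sum equals one.

Draw the index $t$ with probability $\lambda_t$, and put $X:=e_t'x$ and
$Y_i:=e_t'z_i$. These variables satisfy the hypotheses of Lemma \ref{le_scalar}.
There is an index $i$ such that
\begin{equation}
\E|X-u|\le\E\big|Y_i-\tfrac23u\big|+\tfrac12\|z_i\|\quad\text{for all }u\in[-1,1].
\label{eq_good}
\end{equation}
Indeed, if each $i$ had a violating value $u_i$, averaging would contradict Lemma
\ref{le_scalar}. Furthermore $\|z_i\|\ge\frac23$, since otherwise \eqref{eq_good} with
$u=1$ would give $1-\E X\le\frac23-\E X+\frac12\|z_i\|<1-\E X$.

Choose $f\in B_*$ with $f'z_i=\|z_i\|$. Let $U$ be the random vector that equals
$\frac32e_t$ with probability $\frac23\lambda_t$, and each of $\pm\frac32f$ with
probability $\frac16$. Then $\E U=g$, and $V:=U'z_i$ satisfies $\E V=\E X$ and
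\[
\E|V-u|\ge\E\big|Y_i-\tfrac23u\big|+\tfrac12\|z_i\|.
\]
So $\E|X-u|\le\E|V-u|$ for $|u|\le1$. For $|u|>1$ the same inequality holds because
$\E|X-u|=|\E V-u|$. By Theorem \ref{th_cx}, we can couple $X$ and $V$ so that
$\E(V\mid X)=X$. Extend the coupling to $U$ by drawing it from its conditional
distribution given $V$, and define
\[
\tilde e_t:=\E(U\mid X=e_t'x)\ \text{ if }\lambda_t>0,\qquad
\tilde e_t:=\frac{e_t'x}{\|z_i\|}\,f\ \text{ if }\lambda_t=0 .
\]
In both cases $\|\tilde e_t\|_*\le\frac32$ and $\tilde e_t'z_i=e_t'x$. Finally,
$\sum_t\lambda_t\tilde e_t=\E U=g$.
\end{dem}

\subsection{Counterexamples and lower estimates}

All our counterexamples come from one construction, in which the optimal set is a
polygon and one of its edges is made very sensitive. Let $n\ge3$ and
$D:=\{1,\dots,n-2\}$, and fix the following data:
\begin{itemize}
\item a surjective affine map $s=(s_t)_{t\in D}:\R^n\to\R^{n-2}$, a two-dimensional
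convex polygon $P$ in the plane $\{s=0\}$, and an edge $[y,z]$ of $P$;
\item a unit vector $q$ such that, for some $\varepsilon>0$,
\begin{equation}
y+\varepsilon q,\ z+\varepsilon q\in P,\qquad
\|q+\tau(z-y)\|\ge1\ \text{ for all }\tau\in\R; \label{eq_q}
\end{equation}
\item numbers $\kappa>0$ and $\lambda_t>0$, $t\in D$, and a nonempty finite family of
vectors $\ell_j\in\R^{n-2}$.
\end{itemize}
Write $P=\{x\mid s(x)=0,\ r_i(x)\le0,\ i=0,\dots,l\}$, with one affine function $r_i$
for each edge, where $r_0(y)=r_0(z)=0$ and $r_0(y+q)=-1$. For $M>0$, let $\pi_M$ be the
following program, with the constant term of the objective dropped:
\begin{equation}
\begin{array}{ll}
\text{minimize} & -\sum_{t\in D}\lambda_ts_t(x)\\[2pt]
\text{subject to} & -1\le s_t(x)\le0\ \ (t\in D),\qquad r_i(x)\le0\ \ (i\ge1),\\[2pt]
& r_0(x)-M\ell_j's(x)\le0\ \ (\text{all }j),\qquad (\kappa/M)\,r_0(x)\le0 .
\end{array}\label{eq_piM}
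\end{equation}
Its optimal set is $P$, and its feasible set is bounded. A Slater point is obtained by
moving slightly from a relative interior point of $P$ so that all $s_t$ become
negative.

Call a family of vectors $\gamma,e_t\in B_*$, $t\in D$, \emph{admissible at} $x\in P$
if the functional $\gamma-\sum_t\lambda_te_t$ attains its minimum over $P$ at $x$. For
$x\in[y,z]$, put
\begin{align*}
\psi(x)&:=\max\Big\{\min_j\ell_j'w\ \Big|\ w_t=\beta_t+e_t'x,\ |\beta_t|\le1,\
(\gamma,e_t)\text{ admissible at }x\Big\},\\
\Phi(x)&:=\min\big\{\psi(x),\ (\|x\|+1)/\kappa\big\}.
\end{align*}
Both numbers are nonnegative, since the zero family is admissible. Set $\Phi:=0$ on
$P\setminus[y,z]$.

\begin{lem}\label{le_amp}
There is a constant $K$, independent of $M$, such that
\[
\clm\cS(\pi_M,x)\le M\Phi(x)+K\quad\text{for all }x\in P .
\]
Moreover, $\clm\cS(\pi_M,x)/M\to\Phi(x)$ as $M\to\infty$ for every $x\in\,]y,z[$.
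\end{lem}

\begin{dem}
Fix $M$ and write $\pi_M=(\bar c,\bar A,\bar b)$. Give the index $t\in D$ to the
constraint $s_t\le0$ and the index $0$ to the last constraint in \eqref{eq_piM}.

\emph{Upper bound.} Let $\pi_k\to\pi_M$ and $x_k\to x$, with $x_k\in\cS(\pi_k)$ and
$\delta_k:=\|\pi_k-\pi_M\|>0$, realize the calmness modulus, which we may assume to be
positive. By the Slater condition, the KKT multipliers $\lambda_{kt}$ of $x_k$ are
bounded, and their cluster points are dual optimal for $\pi_M$. At a relative interior
point of $P$ only the constraints in $D$ are active, and their gradients are
independent. Hence $\lambda_{kt}\to\lambda_t$ for $t\in D$, and all other multipliers
tend to zero. In particular, for large $k$ the perturbed constraints in $D$ are active
at $x_k$.

Along a subsequence, for $t\in D$,
\[
\frac{c_k-\bar c}{\delta_k}\to\gamma,\qquad
\frac{\bar a_t-a_{kt}}{\delta_k}\to e_t,\qquad
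\frac{b_{kt}-\bar b_t}{\delta_k}\to\beta_t,
\]
and so $s_t(x_k)/\delta_k\to\beta_t+e_t'x$. Let $u\in P-x$. Then $\bar c'u=0$, and
$\bar a_t'u\le0$ for every constraint active at $x$. For large $k$ only these
constraints have nonzero multipliers, so the KKT equation gives
\[
(c_k-\bar c)'u+\sum_t\lambda_{kt}(a_{kt}-\bar a_t)'u\ge0 .
\]
Dividing by $\delta_k$ and passing to the limit, we see that $(\gamma,e_t)$ is
admissible at $x$. Now \eqref{eq_res}, applied to the last line of \eqref{eq_piM},
yields
\[
\limsup_k\ r_0(x_k)_+/\delta_k\le M\Phi(x)+\|x\|+1 .
\]
This also holds for $x\notin[y,z]$, because then $r_0(x)<0$.

Put $\xi_k:=x_k+r_0(x_k)_+\,q$. Then $\xi_k\to x$, $s(\xi_k)=s(x_k)$ and
$r_0(\xi_k)\le0$. By \eqref{eq_q}, any $r_i$ that vanishes at a point of $[y,z]$ is
nonincreasing along $q$. Thus $r_i(\xi_k)\le r_i(x_k)_+$ for $i\ge1$ and large $k$.
Hoffman's error bound \cite{Hof52} provides $L$, independent of $M$, with
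$\dist(\xi,P)\le L\max_{t,i}\{|s_t(\xi)|,r_i(\xi)\}$ for all $\xi$. Using
\eqref{eq_res} again, we get
\[
\dist(x_k,P)\le r_0(x_k)_++L\delta_k(\|x_k\|+1).
\]
The upper bound follows with $K:=(L+1)\max_{x\in P}(\|x\|+1)$.

\emph{Lower bound.} Let $x\in\,]y,z[$, and let $\gamma,e_t,\beta_t,w$ attain $\psi(x)$.
Choose $u$, independently of $M$, with $s(x+u)=w$ and $r_0(x+u)=0$. For small
$\delta>0$, put
\[
x_\delta:=x+\delta\big(u-M\Phi(x)q\big),
\]
so that $s(x_\delta)=\delta w$ and $r_0(x_\delta)=\delta M\Phi(x)$. This point
satisfies all the constraints of $\pi_M$ outside $D\cup\{0\}$, and we leave these
unchanged. Put $\beta_0:=\kappa\Phi(x)/(\|x\|+1)\in[0,1]$ and $e_0:=\beta_0f$, where
$f\in B_*$ and $f'x=\|x\|$. Then
$\bar a_t'x_\delta-\bar b_t=\delta(\beta_t+e_t'x)$ for all $t\in D\cup\{0\}$. For these
indices define
\[
a_{\delta t}:=\bar a_t-\delta e_t,\qquad
b_{\delta t}:=a_{\delta t}'x_\delta=\bar b_t+\delta\beta_t+O(\delta^2).
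\]
Since $x\in\,]y,z[$, admissibility means that
$\gamma-\sum_{t\in D}\lambda_te_t=-\sum_{t\in D\cup\{0\}}\alpha_t\bar a_t$ for some
real $\alpha_t$ with $\alpha_0\ge0$. With $\lambda_0:=0$, set
\[
c_\delta:=-\sum_{t\in D\cup\{0\}}(\lambda_t+\delta\alpha_t)\,a_{\delta t}
=\bar c+\delta\gamma+O(\delta^2).
\]
The numbers $\lambda_t+\delta\alpha_t$ are nonnegative for small $\delta$. So $x_\delta$
is optimal for a program at distance at most $\delta+O(\delta^2)$ from $\pi_M$. As
$P\subset x+\R_+q+\R(z-y)$, condition \eqref{eq_q} gives
$\dist(x_\delta,P)\ge\delta(M\Phi(x)-\|u\|)$. Hence
$\clm\cS(\pi_M,x)\ge M\Phi(x)-\|u\|$.
\end{dem}

To refute \eqref{eq_S}, it now suffices to find an edge along which $\psi$ increases
while the norm decreases. The next lemma provides one in every non-Euclidean space of
dimension at least three. Its starting point is the nonadditivity of Birkhoff
orthogonality in such spaces, which goes back to James \cite{Jam47}.

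\begin{lem}\label{le_geo}
Let $n\ge3$ and suppose that the norm is not Euclidean. Then there are linearly
independent vectors $p,q,v$ and a number $\lambda>0$ such that, for
\[
h(x):=\min\big\{\|x-u\|+\|u\|/\lambda\ \big|\ u\in\spann\{q,v\}\big\},
\]
the following hold:

\emph{(a)} $\|q+\tau v\|\ge\|q\|$ for all $\tau\in\R$;

\emph{(b)} $\tau\mapsto\|p+q+\tau v\|$ is strictly decreasing on $[0,1]$;

\emph{(c)} $h(p+q+\tau v)>\|p\|+\|q\|/\lambda$ for all $\tau\ne0$.
\end{lem}

\begin{dem}
Take a three-dimensional subspace $W$ in which the parallelogram law fails. Consider
the unit vectors $v\in W$ for which $\R v$ is not the kernel of a projection of norm
one on $W$. They form a nonempty set by Theorem \ref{th_geo}(i). This set is open in
the sphere, because the rank-two projections of norm one form a compact set. By
Theorem \ref{th_geo}(ii), we can choose such a $v$ that is parallel to no segment of
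the unit sphere of $W$.

Each line $x+\R v$ in $W$ then has a unique point $Q(x)$ of least norm. The map $Q$ is
continuous, satisfies $Q(\tau x)=\tau Q(x)$ for all real $\tau$, and does not increase
norms. By the choice of $v$, it is not linear.

Take an exposed point of the unit ball of the quotient $W/\R v$, and represent it by
$p=Q(p)$, so that $\|p\|=1$. The exposing functional, together with the uniqueness of
points of least norm, gives a linear functional $e$ on $W$ with $e(v)=0$, $e(p)=1$ and
\begin{equation}
e(x)\le\|x\|\ \text{ on }W,\quad\text{with equality only for }x\in\R_+p .
\label{eq_e1}
\end{equation}
Choose $q_0=Q(q_0)\ne0$ with $e(q_0)=0$. Then $p,q_0,v$ form a basis of $W$. If $Q$
fixed every point of $\spann\{p,q_0\}$, it would be linear. So, after multiplying
$q_0$ by a nonzero scalar, $Q(p+q_0)\ne p+q_0$. By continuity, for small
$\varepsilon>0$ the vector $q:=Q(q_0+\varepsilon p)$ satisfies $Q(p+q)\ne p+q$. Note
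that $e(q)=\varepsilon$ and that $p,q,v$ are independent. Multiply $v$ by a nonzero
scalar so that $Q(p+q)=p+q+v$. Now (a) holds because $Q(q)=q$, and (b) holds because
the convex function in (b) has its unique minimum at $\tau=1$.

Put $\lambda:=\|q\|/\varepsilon$. For $u=\sigma q+\tau v$ we have
$\|u\|\ge|\sigma|\,\|q\|$, with equality only if $\tau=0$. Hence
\begin{equation}
e(u)\le\|u\|/\lambda\ \text{ on }\spann\{q,v\},\quad
\text{with equality only for }u\in\R_+q . \label{eq_e2}
\end{equation}
By \eqref{eq_e1} and \eqref{eq_e2}, $h(x)>e(x)$ for all $x\in W\setminus\spann\{p,q\}$.
Since $e(p+q+\tau v)=\|p\|+\|q\|/\lambda$, this proves (c).
\end{dem}

\begin{theo}\label{th_main}
Fix a norm on $\R^n$ and measure the data by \eqref{eq_norm}. The following are
equivalent:

\emph{(i)} $n\le2$ or the norm is Euclidean.

\emph{(ii)} Formula \eqref{eq_S} holds for every program $\bar\pi$ in $\R^n$ whose
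optimal set is nonempty and bounded.

\emph{(iii)} Every nonempty polytope $P\subset\R^n$ has a nonempty finite subset $E$
such that
\[
\Lipusc\cS(\bar\pi)=\max_{x\in E}\clm\cS(\bar\pi,x)
\]
for every $\bar\pi$ that satisfies the Slater condition, has a bounded feasible set,
and has optimal set $P$.
\end{theo}

\begin{dem}
Proposition \ref{pr_T1} and Lemma \ref{le_transfer} give (i)$\Rightarrow$(ii), and
(ii)$\Rightarrow$(iii) is clear. Suppose that (i) fails, and take $p,q,v,\lambda$ from
Lemma \ref{le_geo}. Put
\[
y:=p+q,\qquad z:=y+v,\qquad P:=y+[0,1]v+[0,1]q .
\]
By (a), the vector $q/\|q\|$ satisfies \eqref{eq_q}. Let $s$ be any surjective affine
map onto $\R^{n-2}$ vanishing on $P$. Take $\lambda_1:=(n-2)\lambda$, $\lambda_t:=1$
for $t\ge2$, and a single vector $\ell_1$, given by $\ell_1'w=w_1$. Then $\psi(x)$ is
the maximum of $1+e_1'x$ over the families admissible at $x$.

A family admissible at $y$ satisfies $(\gamma-\sum_t\lambda_te_t)'q\ge0$, whence
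$e_1'q\le\|q\|/\lambda$. Thus
\[
\psi(y)\le1+\|p\|+\|q\|/\lambda .
\]
Given a finite set $E\subset P$, choose $\bar x\in\,]y,z[\,\setminus E$. As $h$ is
sublinear, there is $e_1$ with $e_1'\bar x=h(\bar x)$ and $e_1'x\le h(x)$ for all $x$.
In particular $e_1\in B_*$, and $\lambda e_1'u\le\|u\|$ on $\spann\{q,v\}$. By the
Hahn--Banach theorem, some $\gamma\in B_*$ agrees with $\lambda e_1$ on this plane.
With $e_t:=-\gamma$ for $t\ge2$, the functional
$\gamma-\sum_t\lambda_te_t=(n-2)(\gamma-\lambda e_1)$ is constant on $P$. This family
is therefore admissible at $\bar x$, and (c) gives
\[
\psi(\bar x)\ge1+h(\bar x)>\psi(y).
\]
A family admissible at a point of $]y,z[$ is admissible on the whole edge. Hence, for
$x=(1-\tau)y+\tau\bar x$ with $0\le\tau<1$,
\[
\psi(x)\le(1-\tau)\psi(y)+\tau\psi(\bar x)<\psi(\bar x).
\]

Now set $\kappa:=(\|\bar x\|+1)/\psi(\bar x)$, so that $\Phi(\bar x)=\psi(\bar x)>0$.
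We have $\Phi<\Phi(\bar x)$ on $[y,\bar x[$ by the last inequality, on $]\bar x,z]$ by
(b), and on the rest of $P$ by definition. Lemma \ref{le_amp} shows that, for large
$M$,
\[
\Lipusc\cS(\pi_M)\ge\clm\cS(\pi_M,\bar x)>\max_{x\in E}\clm\cS(\pi_M,x).
\]
So (iii) fails.
\end{dem}

We close the section by using two vectors $\ell_j$ to obtain a gap close to the upper
bound of Theorem \ref{th_32}.

\begin{theo}\label{th_43}
Let $\R^n$, $n\ge4$, carry the maximum norm, and let $C<4/3$. There is a program
$\bar\pi$, satisfying the Slater condition and with a bounded feasible set, such that
\[
C\max_{x\in\extr\cS(\bar\pi)}\clm\cS(\bar\pi,x)<\Lipusc\cS(\bar\pi)<+\infty .
\]
\end{theo}

\begin{dem}
For $N\ge1$, define
\[
s_1(x):=\frac{x_1+x_2}{2}-N+x_4,\qquad s_2(x):=\frac{x_1+x_2}{2}-N-x_4,
\]
and $s_t(x):=x_{t+2}$ for $t\ge3$. The plane $\{s=0\}$ consists of the points
\[
x(\xi,\eta):=(N+\xi N^2,\ N-\xi N^2,\ \eta N^2,\ 0,\dots,0)' .
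\]
Let $P$ be the quadrilateral with vertices $y:=x(0,6)$, $z:=x(3,3)$, $x(7,7)$ and
$x(0,7)$. The vector $q:=(1,-1,1,0,\dots,0)'$ satisfies \eqref{eq_q}, as $z-y$ is a
multiple of $(1,-1,-1,0,\dots,0)'$. Take $\lambda_1=\lambda_2:=3(n-3)N^2$,
$\lambda_t:=1$ for $t\ge3$, and
\[
\kappa:=4N^2,\qquad \ell_1'w:=\frac{w_1+w_2}{2N},\qquad
\ell_2'w:=\frac{w_1-w_2}{4N^2}.
\]

At $\bar x:=x(2,4)\in\,]y,z[$, let $e_1,e_2$ be the first two coordinate vectors, and
let $\gamma$, the $\beta_t$ and the other $e_t$ be zero. This family is admissible,
since $x_1+x_2$ is constant on $P$, and it gives $\ell_1'w=\ell_2'w=1$. As
$\|\bar x\|=\kappa$, we get $\Phi(\bar x)\ge1$.

At $z$ we have $\|z\|=3N^2+N$, so $\Phi(z)\le\frac34+\frac1N$.

At $y$, take any admissible family and put $g:=(e_1+e_2)/2$ and $f:=(e_1-e_2)/2$, with
coordinates $g_i$ and $f_i$. Comparing $y$ with $x(0,7)$ gives $2\lambda_1g_3\le n-3$,
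that is, $6N^2g_3\le1$. Therefore
\[
\ell_1'w\le\frac{1+g'y}{N}\le g_1+g_2+\frac2N,\qquad
\ell_2'w\le\frac{1+f'y}{2N^2}\le3f_3+\frac1N .
\]
The dual norm is the sum of the absolute values of the coordinates, so
$g_1+g_2+f_3\le\frac12(\|e_1\|_*+\|e_2\|_*)\le1$. Combining the two bounds with weights
$\frac34$ and $\frac14$, we obtain $\Phi(y)\le\frac34+\frac2N$.

At the other two vertices $\Phi=0$. We may assume $C>0$. Choose $N$ with
$C(\frac34+\frac2N)<1$, and then $\bar\pi:=\pi_M$ with $M$ large. Both inequalities
follow from Lemma \ref{le_amp} and Proposition \ref{pr_sup}.
\end{dem}

\section{Conclusions, illustration and further research}

The table lists the norms for which the extreme point formula holds for all nonempty
bounded solution sets.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & $A$ fixed & all data perturbed\\ \hline
feasible set & every norm \cite{CCP22} & every norm \cite{CCGP}\\ \hline
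optimal set & every norm \cite{CCP23} & Euclidean or $n\le2$ (Theorem \ref{th_main})\\
\hline
\end{tabular}
\end{center}

In a Euclidean space, then, finitely many calmness moduli still determine the
Lipschitz upper semicontinuity modulus of a bounded optimal set. In any norm, they
recover at least two thirds of it. The following example makes the failure explicit in
the smallest possible dimension.

\begin{exa}\upshape
Give $\R^3$ the maximum norm, and let $\xi_1,\xi_2,\xi_3$ be the coordinates of $x$ in
the basis $p=(1,-1,-1)'$, $q=(0,1,-1)'$, $v=(\frac12,\frac12,\frac12)'$. With
$\lambda_1=4$ and $\kappa=10/9$, program \eqref{eq_piM} reads
\[
\begin{array}{ll}
\text{minimize} & -4\xi_1\\
\text{subject to} & 0\le\xi_1\le1,\qquad \xi_2\le2,\qquad 0\le\xi_3\le1,\\[2pt]
& 1-\xi_2\le M(\xi_1-1),\qquad \frac{10}{9M}(1-\xi_2)\le0 .
\end{array}
\]
The sensitive edge joins $y=(1,0,-2)'$ and $z=(\frac32,\frac12,-\frac32)'$. As in the
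proof of Theorem \ref{th_main},
\[
\Phi(y)\le1+\|p\|+\tfrac14\|q\|=\tfrac94,\qquad
\Phi(z)\le(\|z\|+1)/\kappa=\tfrac94 .
\]
At the midpoint $\bar x=(\frac54,\frac14,-\frac74)'$, the pair $\gamma=(0,1,0)'$,
$e_1=(\frac58,-\frac1{16},-\frac5{16})'$ is admissible, since $\gamma-4e_1$ vanishes on
$q$ and $v$. We have $1+e_1'\bar x=\frac{37}{16}$ and
$(\|\bar x\|+1)/\kappa=\frac{99}{40}$, so $\Phi(\bar x)\ge\frac{37}{16}>\frac94$. For
large $M$, the calmness modulus at $\bar x$ thus exceeds those at all four extreme
optimal points.
\end{exa}

Theorems \ref{th_32} and \ref{th_43} place the best factor valid for all norms and
dimensions in the interval $[4/3,3/2]$. We have not determined its exact value. By
Lemma \ref{le_transfer}, a proof of $(\mathrm T_{4/3})$ for every norm would show that
it equals $4/3$.

\end{document}
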